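# LILAC: Sparse Recovery and Regression at the Optimal Sample Size for Bounded Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, a learner estimates an $s$-sparse vector in $\mathbb R^d$ from its inner products with random covariates. We determine how many samples are needed when the covariates are merely bounded and their unknown covariance has compatibility constant $\phi^2$ at the true support. Without noise, basis pursuit succeeds with probability $1-\delta$ from $O((s/\phi^2)\log(d/\delta))$ samples. This settles an open problem of Kueng and Gross (2014), who needed either a second incoherence condition or a sample size quadratic in $s$. With noise, a new estimator called LILAC attains the classical Lasso bounds on out-of-sample prediction error and $\ell_1$ error. It does so at the same sample size whenever $\phi\ge d^{-O(1)}$. We prove a matching lower bound for exact recovery. We also show that the usual route to such results cannot work: the sample covariance can fail the compatibility condition until $\Omega(s\log^2 d)$ samples have been drawn.

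## 1 Introduction

Sparse linear models make estimation possible when features far outnumber observations. In many applications the features are bounded but otherwise irregular. Indicator features in genetics or text are strongly correlated, and trigonometric features are often evaluated at points drawn from an unknown distribution. A sparse combination of such features may vanish outside a rare event, so the Gaussian-type and small-ball assumptions of much of the theory do not hold.

The standard analysis of $\ell_1$ methods has two steps. One assumes that the population covariance $\Sigma$ has a positive compatibility constant $\phi^2$, and then shows that the sample covariance inherits this property. Write $\Gamma=s/\phi^2$. For bounded covariates, comparing the two matrices entry by entry takes $\Gamma^2\log d$ samples [5]. Chaining makes the dependence on $s$ nearly linear, at the price of additional logarithms [22, 4, 1]. This raises a basic question: *do $\Gamma\log d$ samples suffice for every bounded design?*

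Candès and Plan [7] proved exact recovery at this sample size when $\Sigma$ is a multiple of the identity. Kueng and Gross [16] extended their result to invertible $\Sigma$, but three issues remained:

- Their theorem needs a second incoherence condition, which bounds the entries of $\Sigma^{-1}X$. Without an extra condition their bound is quadratic in $s$. They posed the removal of this condition as an open problem [16, Section 4].
- It does not cover singular designs, or more generally those that only satisfy compatibility.
- It does not allow noise. Even for isotropic designs, the noisy error bounds of [7] lose logarithmic factors at this sample size.

| | Sample size | Noise | Assumption besides $\Vert X\Vert_\infty\le1$ |
|---|---|---|---|
| Bühlmann and van de Geer [5] | $\Gamma^2\log d$ | ✓ | compatibility at the support |
| Rudelson and Zhou [22] | $s\log d\,\log^3(s\log d)$ | ✓ | restricted eigenvalues, treated as constants |
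| Adcock et al. [1], using [4] | $(s/\lambda)\log^2(s/\lambda)\log d$ | ✓ | $\lambda>0$ |
| Candès and Plan [7] | $(s/\lambda)\log d$ | extra logarithms in the error | $\Sigma=\lambda I$ |
| Kueng and Gross [16] | $(s/\lambda)\log d$ | ✗ | $\lambda>0$, second incoherence condition |
| Kueng and Gross [16] | $(s^2/\lambda)\log d$ | ✗ | $\lambda>0$ |
| Corollary 1 (ours) | $\Gamma\log d$ | ✗ | compatibility at the support |
| Theorem 2 (ours) | $\Gamma\log(d\Gamma)$ | ✓ | compatibility at the support |
| Theorem 3 (ours) | $\Omega(\Gamma\log d)$ | ✗ | lower bound |

*Table 1: Sample sizes at constant failure probability. Here $\lambda=\lambda_{\min}(\Sigma)$, and always $\Gamma\le s/\lambda$. The first three rows hold simultaneously for all signals on the support. The other rows concern a fixed signal, which Theorem 4 shows to be unavoidable at our sample size.*

We resolve all three issues.

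**First** (Section 3), we show that the compatibility inequality passes from the population to $O(\Gamma\log d)$ samples *in any one fixed direction*. This gives exact recovery by basis pursuit and answers the question of Kueng and Gross.

**Second** (Section 4), we propose LILAC, which has prediction error $O(\sigma^2\Gamma L/n)$ and $\ell_1$ error $O(\sigma\Gamma\sqrt{L/n})$ as soon as $n\gtrsim\Gamma L$. Here $\sigma$ is the noise level and $L=\log(2d\Gamma/\delta)$. The guarantee tolerates misspecification and does not involve the largest eigenvalue of $\Sigma$.

**Third** (Section 5), we prove that the sample size for exact recovery is optimal in $s,d,\phi$ and $\delta$. We also give a design with $\phi\asymp1$ whose sample compatibility constant is zero for $n\le cs\log^2d$.

Appendix A discusses further related work and the origins of the tools we use.

## 2 Problem Definition and Preliminaries

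**Bounded designs.** Let $X_1,X_2,\dots$ be i.i.d. copies of a random vector $X\in[-1,1]^d$. The matrix $\Sigma=\mathbb E XX^\top$ is unknown and may be singular. Define
$$\|h\|_\Sigma^2=\mathbb E\langle X,h\rangle^2,\qquad \|h\|_n^2=\frac1n\sum_{i=1}^n\langle X_i,h\rangle^2 .$$
The target $\theta^*$ is a fixed vector supported on an unknown set $S\subseteq[d]$ of size $s\ge1$.

**Compatibility condition.** Following [5], let
$$\phi^2(\Sigma,S)=\inf\Big\{\frac{s\|h\|_\Sigma^2}{\|h_S\|_1^2}\;:\;h_S\ne0,\ \|h_{S^c}\|_1\le3\|h_S\|_1\Big\}.$$

**Assumption 1.** $\Gamma$ is a finite number with $\Gamma\ge s/\phi^2(\Sigma,S)$.

This assumption concerns only the true support. Considering $h$ inside and outside the cone separately, we get for every $h$
$$\|h_S\|_1\le\sqrt\Gamma\|h\|_\Sigma+\tfrac13\|h_{S^c}\|_1,\qquad \|h\|_1\le\sqrt\Gamma\|h\|_\Sigma+\tfrac43\|h_{S^c}\|_1. \tag{1}$$
Taking $h$ to be a random sign vector on $S$ gives $s^2\le\Gamma s$, so $\Gamma\ge s$.

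**Notation.** The vector $h_S$ equals $h$ on $S$ and is zero elsewhere. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. A variable $g$ is $\sigma$-subgaussian if $\mathbb Ee^{xg}\le e^{x^2\sigma^2/2}$ for all real $x$. Throughout, $k=\lceil\log 2d\rceil$.

## 3 Improved Sparse Recovery for Bounded Designs

The first inequality in (1) bounds $\langle u_S,h\rangle$ for all $u\in[-1,1]^d$ at once. We ask for its sample version one $u$ at a time.

**Definition 1.** A vector $u\in[-1,1]^d$ is *certified* by $X_1,\dots,X_n$ if
$$|\langle u_S,h\rangle|\le15\sqrt\Gamma\|h\|_n+\tfrac12\|h_{S^c}\|_1\quad\text{for all }h\in\mathbb R^d .$$

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge C_0\Gamma\log 2d$. Then each fixed $u\in[-1,1]^d$ is certified with probability at least $1-\exp(-n/(C_0\Gamma))$.*

**Correcting the sampling error.** By duality, $u_S$ is a population average $\mathbb E[w(X)X]$ plus a vector supported on $S^c$. We replace this average by a truncated sample mean, represent the resulting error in the same way, and repeat on fresh samples. This follows the golfing scheme of Gross [13].

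The difficulty is to choose the norm in which errors are measured. Compatibility suggests $\ell_\infty$, but each round then pays a logarithm for a union bound, and logarithmically many rounds are needed. We instead use the norms
$$N_t(v)=\max\big\{\langle v,h\rangle:\ \sqrt\Gamma\|h\|_\Sigma+t\|h_{S^c}\|_1\le1\big\},\qquad t\ge2,$$
and double $t$ in each round. By (1), $N_t(v)\le\|v\|_\infty$. The next proposition shows that the logarithm disappears as $t$ grows.

**Proposition 1.** *Let $g\in\mathbb R^d$ have $1$-subgaussian coordinates, with arbitrary dependence. Then $\mathbb EN_t(g)\le5(1+\sqrt k/t)$.*

*Proof.* Take independent copies $g^1,\dots,g^k$, and let $h^l$ attain the maximum in $N_t(g^l)$. Put $G^2=\max_j\sum_l(g^l_j)^2$. By (T2) in Appendix B, $\mathbb Ee^{G^2/4}\le d\,2^{k/2}$, so $\mathbb EG^2\le6k$.

Let $\chi_1,\dots,\chi_k$ be independent random signs. Cauchy–Schwarz and Khintchine's inequality (T1) give
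$$\sum_lN_t(g^l)\le G\sum_j\Big(\sum_l(h^l_j)^2\Big)^{1/2}\le\sqrt2\,G\;\mathbb E_\chi\Big\|\sum_l\chi_lh^l\Big\|_1 .$$
We now apply (1) to the signed sum:
$$\mathbb E_\chi\Big\|\sum_l\chi_lh^l\Big\|_1\le\Big(\Gamma\sum_l\|h^l\|_\Sigma^2\Big)^{1/2}+\frac43\sum_l\|h^l_{S^c}\|_1\le\sqrt k+\frac{4k}{3t}.$$
Hence $k\,\mathbb EN_t(g)\le\sqrt{12k}\,(\sqrt k+4k/(3t))$, which implies the claim. ∎

As a result, the batch sizes can decrease geometrically from $\Gamma\log d$ to $\Gamma$, and their total is $O(\Gamma\log d)$. Appendix C completes the proof of Theorem 1.

**Exact recovery.** Basis pursuit minimizes $\|\theta\|_1$ subject to $\langle X_i,\theta\rangle=\langle X_i,\theta^*\rangle$ for all $i\le n$.

**Corollary 1.** *Suppose Assumption 1 holds and $n\ge C\Gamma\log(2d/\delta)$. With probability at least $1-\delta$, $\theta^*$ is the unique solution of basis pursuit.*

*Proof.* By Theorem 1 and a union bound, $u=\operatorname{sign}(\theta^*)$ and the basis vectors $e_j$, $j\in S$, are all certified with probability at least $1-\delta$. Let $\theta^*+h$ be a solution. Then $\|h\|_n=0$, so
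$$\|\theta^*\|_1\ge\|\theta^*+h\|_1\ge\|\theta^*\|_1+\langle u,h\rangle+\|h_{S^c}\|_1\ge\|\theta^*\|_1+\tfrac12\|h_{S^c}\|_1 .$$
Thus $h_{S^c}=0$. Since each $e_j$ with $j\in S$ is certified, $h_S=0$ as well. ∎

**The problem of Kueng and Gross.** In [16], the measurement vectors are i.i.d. copies of $a\in\mathbb C^d$. They are scaled so that $\lambda_{\min}(\mathbb Eaa^*)=1/\kappa$, where $\kappa$ is the condition number of $(\mathbb Eaa^*)^{1/2}$. Their Theorem 2 assumes both $\|a\|_\infty^2\le\mu$ and $\|(\mathbb Eaa^*)^{-1}a\|_\infty^2\le\mu$, and uses $C\kappa\mu s\log d\,\log^2(1/\delta)$ measurements. We remove the second condition and improve the dependence on $\delta$.

**Corollary 2.** *Suppose $\|a\|_\infty^2\le\mu$ almost surely and $\mathbb Eaa^*\succeq\kappa^{-1}I$. Complex basis pursuit recovers any fixed $s$-sparse $\theta^*\in\mathbb C^d$ with probability at least $1-\delta$ from $C\kappa\mu s\log(2d/\delta)$ measurements.*

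*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$. According to a fair coin, let $X$ represent either $h\mapsto\operatorname{Re}(a^*h)/\sqrt\mu$ or $h\mapsto\operatorname{Im}(a^*h)/\sqrt\mu$. Then $X\in[-1,1]^{2d}$ and $\Sigma\succeq I/(2\kappa\mu)$. So Assumption 1 holds for the $2s$ real support coordinates with $\Gamma=4\kappa\mu s$.

Repeat the proof of Corollary 1 with $u$ the complex sign vector of $\theta^*$. The real $\ell_1$ norm is at most $\sqrt2$ times the complex one. The last term of the display therefore becomes $(1-1/\sqrt2)\|h_{S^c}\|_1$, which again forces $h=0$. ∎

## 4 Improved Sparse Regression using LILAC

We now allow noise and misspecification.

**Assumption 2.** The pairs $(X_i,Y_i)$, $i\le2n$, are i.i.d. with $Y_i=\langle X_i,\theta^*\rangle+\zeta(X_i)+\xi_i$. Here $\zeta$ is a fixed function, and $\xi_i$ is $\sigma$-subgaussian conditionally on $X_i$.

Theorem 1 controls the error of the Lasso in the seminorm
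$$\|h\|_\circ=\sqrt\Gamma\|h\|_n+\|h_{S^c}\|_1 .$$
It does not give the desired bounds on $\|h_S\|_1$ or $\|h\|_\Sigma$, since the direction of the error depends on the sample. Our estimator therefore adds a second stage.

**LILAC (Leader Inside a LAsso Confidence set).** The first half of the data defines a convex set of near-minimizers of the Lasso objective. On the second half, we run follow-the-regularized-leader inside this set.

> **Algorithm 1: LILAC**
>
> **Input:** samples $(X_i,Y_i)_{i\le2n}$, a bound $\Gamma$, an accuracy $\varepsilon>0$, a failure rate $\delta$.
>
> 1. Set $L=\log(2d\Gamma/\delta)$, $B=\sqrt\Gamma\,\varepsilon$ and $\eta=\Gamma L/n$.
> 2. Let $F(\theta)=\frac1n\sum_{i\le n}(Y_i-\langle X_i,\theta\rangle)^2+\frac{8\varepsilon}{\sqrt\Gamma}\|\theta\|_1$ and $\mathcal K=\{\theta:F(\theta)\le\min F+4000\varepsilon^2\}$.
> 3. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(x)=\log\frac{B+2dx}{B+x}$ for $x\ge0$. Set $\Psi(\theta)=\Gamma F(\theta)+B\sum_j\psi(\theta_j)$.
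> 4. For $t=1,\dots,n$, compute
> $$\theta^t=\arg\min_{\theta\in\mathcal K}\Big\{\Psi(\theta)+\eta\sum_{\tau<t}r_\tau\langle X_{n+\tau},\theta\rangle\Big\},\qquad r_t=\langle X_{n+t},\theta^t\rangle-Y_{n+t}.$$
> 5. **Return** $\hat\theta=\frac1n\sum_{t\le n}\theta^t$.

The algorithm consists of $n+1$ convex programs, which we treat as solved exactly. It needs neither $s$ nor $\Sigma$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1/8)$, $L=\log(2d\Gamma/\delta)$ and $n\ge C\Gamma L$. Fix $\gamma\ge0$ and $\varepsilon>0$ with*
$$\varepsilon^2\ge\frac{\sigma^2\Gamma L}{n}+\gamma^2 .$$
*Then, with probability at least $1-8\delta-\mathbb P\big(\sum_{i\le2n}\zeta(X_i)^2>n\gamma^2\big)$, LILAC satisfies*
$$\|\hat\theta-\theta^*\|_\Sigma\lesssim\varepsilon\qquad\text{and}\qquad\|\hat\theta-\theta^*\|_1\lesssim\sqrt\Gamma\,\varepsilon .$$

The proof, in Appendix D, applies Theorem 1 to three kinds of vectors:

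1. Certifying $\operatorname{sign}(\theta^*)$ shows that $\mathcal K$ contains $\theta^*$ and has radius $O(B)$ in $\|\cdot\|_\circ$.
2. Certifying the normalized vector $(\psi'(\theta^*_j))_j$ shows that $\Psi(\theta^*)$ is within $O(B^2L)$ of the minimum of $\Psi$ on $\mathcal K$, however large $\theta^*$ is.
3. The *fresh covariates* are independent of the first half of the data, so they are certified too. Each therefore has constant dual norm with respect to $\|\cdot\|_\circ$.

The second stage thus behaves like online regression over an $\ell_1$ ball of radius $B$. The algorithm never has to evaluate $\|\cdot\|_\circ$, which depends on the unknown $S$.

**Remark 1 (well-specified models).** If $\zeta=0$, take $\gamma=0$ and $\Gamma=s/\phi^2$. We get
$$\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\frac{\sigma^2sL}{\phi^2n},\qquad\|\hat\theta-\theta^*\|_1\lesssim\frac{\sigma s}{\phi^2}\sqrt{\frac Ln}.$$
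If $\phi\ge d^{-O(1)}$, then $L\asymp\log(2d/\delta)$, and these are the classical Lasso bounds [5, Theorem 6.1] with the population constant $\phi$. This covers every case in which the theorem applies with $n\le d^{O(1)}$. For $\phi\asymp1$ and $s\le d^{0.99}$, the prediction bound has the minimax order [21].

**Remark 2 (misspecified models).** With $\gamma^2=200\,\mathbb E\zeta(X)^2$, Markov's inequality bounds the extra failure probability by $0.01$. The regression function is then estimated with squared $L_2$ error $O(\mathbb E\zeta(X)^2+\sigma^2\Gamma L/n)$.

## 5 Matching Lower Bound

The sample size in Corollary 1 cannot be improved by any decoder.

**Theorem 3.** *Let $s\ge2$ be a power of two, $d$ a multiple of $s$, $\phi\in(0,1]$ and $\delta\in(0,1/8]$. There is a design on $[-1,1]^d$ with $\Sigma=\phi^2I$ with the following property. Any decoder that recovers each $s$-sparse vector from $n$ noiseless samples with probability at least $1-\delta$ must have $n\ge c(s/\phi^2)\log(d/\delta)$.*

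**Failure of the sample compatibility condition.** One might hope that Theorem 1 holds for all $u$ simultaneously, so that the textbook analysis of the Lasso would apply. This is false even for a single support. Let $\hat\Sigma=\frac1n\sum_{i\le n}X_iX_i^\top$.

**Theorem 4.** *Let $s\to\infty$ through powers of four, with $d=2s$ and $S=[s]$. There are designs on $[-1,1]^d$ with $\phi^2(\Sigma,S)\ge1/11$ such that, for $n\le cs\log^2d$, the following hold with probability $1-o(1)$:*

*(i) $\phi^2(\hat\Sigma,S)=0$;*

*(ii) basis pursuit fails on some vector supported on $S$.*

For these designs, Corollary 1 and Theorem 2 already apply at $n=O(s\log d)$. The construction starts from the sparse kernel vectors of subsampled Hadamard matrices found by Błasiok et al. [3]. Those vectors have a random support, and we correlate the features so that they produce a violation on the fixed set $S$. Both theorems are proved in Appendix E.

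## 6 Conclusion

For bounded covariates satisfying the population compatibility condition, the sample complexity of exact sparse recovery is $\Theta((s/\phi^2)\log(d/\delta))$. When $\phi\ge d^{-O(1)}$, LILAC attains the classical Lasso error bounds at this sample size, although the sample covariance may still be degenerate on the compatibility cone.

Several questions remain. We do not know whether the Lasso minimizer itself satisfies Theorem 2. LILAC takes $\Gamma$ and $\varepsilon$ as inputs, and it would be useful to adapt to them. The term $\log\Gamma$ in $L$ comes from certifying the fresh covariates and may be removable.

## Appendix A Related work

**Conditions on the sample covariance.** Oliveira [19] and Lecué and Mendelson [17] obtain sample sizes of order $s\log d$ under moment-equivalence or small-ball assumptions. For bounded designs, the constants in those assumptions can deteriorate polynomially in $s$. For subsampled bounded orthonormal matrices, Burstein, Iosevich and Krause [6] recently obtained restricted isometry and uniform recovery from $O(s\log(2s)\log(2ed/s))$ rows. Theorem 4 shows that no argument through the sample compatibility condition can give our bounds.

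**Dual certificates.** Golfing with unequal batches and discarded failures comes from [13, 7] and is also used in [16]. These works contract the error on the support in Euclidean norm, which requires spectral assumptions. The norms $N_t$ and Proposition 1 are what allow us to assume only compatibility. The use of Khintchine's inequality in Proposition 1 is modeled on the proof of the little Grothendieck inequality [20].

**Online regression.** Entropic regularization gives fast low-noise rates over $\ell_1$ balls [15, 23], and our $\psi$ is a bounded-slope relative of the regularizer in [12]. Foygel and Srebro [10] apply rates of this type to sparse regression, with bounds that depend on the size of the signal. Restarted methods [2, 14] spend at least order $s\log d$ samples each time they halve the error, so their sample size grows with the signal-to-noise ratio. Theorem 2 has no such dependence.

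## Appendix B Standard tools

Let $\chi_i$ be independent random signs.

- **(T1)** For real $a_i$, $\mathbb E|\sum_i\chi_ia_i|\ge\|a\|_2/\sqrt2$ [24].
- **(T2)** If $g$ is $\sigma$-subgaussian, then $\mathbb Ee^{g^2/(4\sigma^2)}\le\sqrt2$. The maximum absolute value of $d$ such variables has mean at most $\sigma\sqrt{2\log2d}$.
- **(T3)** For independent integrable random vectors $V_i$ and a seminorm $N$, $\mathbb EN(\sum_i(V_i-\mathbb EV_i))\le2\,\mathbb EN(\sum_i\chi_iV_i)$ [18].
- **(T4)** Suppose martingale differences satisfy $|D_i|\le b$, and their conditional variances sum to at most $V$. Then $\mathbb P(\sum_iD_i\ge x)\le\exp(-x^2/(2V+2bx/3))$ [11].

## Appendix C Proof of Theorem 1

### C.1 Population representation

**Lemma 1.** *Suppose $\langle v,h\rangle\le r\|h\|_\Sigma+\beta\|h_{S^c}\|_1$ for all $h$. Then $v=\mathbb E[w(X)X]+b$, where $\mathbb Ew(X)^2\le r^2$, $b_S=0$ and $\|b\|_\infty\le\beta$.*

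*Proof.* The right side of the hypothesis is the support function of the compact convex set
$$\{\Sigma z:\|z\|_\Sigma\le r\}+\{b:b_S=0,\ \|b\|_\infty\le\beta\}.$$
So $v$ belongs to this set. Write $v=\Sigma z+b$, choosing $(z,b)$ of least Euclidean norm for definiteness, and take $w(x)=\langle z,x\rangle$. ∎

### C.2 One round

**Lemma 2.** *There is a constant $C_1\ge1$ with the following property. Let $\ell\ge1$ and $m\ge C_1\Gamma\ell$. Let $N$ be either $N_t$, where $t\ge2$ and $\ell\ge k/t^2$, or $\|\cdot\|_\infty$, where $\ell\ge k$. Suppose $\mathbb Ew(X)^2\le\Gamma a^2$ with $a>0$, and put $\bar w=w\,\mathbf 1\{|w|\le64\Gamma a\}$. Then, with probability at least $1-e^{-2\ell}$,*
$$\frac1m\sum_{i\le m}\bar w(X_i)^2\le4\Gamma a^2,\qquad N\Big(\mathbb E[w(X)X]-\frac1m\sum_{i\le m}\bar w(X_i)X_i\Big)\le\frac a{32}. \tag{2}$$

*Proof.* By scaling, assume $a=1$. In both cases $N\le\|\cdot\|_\infty$, so $N(X)\le1$. The truncation bias therefore satisfies
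$$N\big(\mathbb E[(w-\bar w)X]\big)\le\mathbb E|w-\bar w|\le\frac{\mathbb Ew^2}{64\Gamma}\le\frac1{64}.$$

Let $Z=N\big(\mathbb E[\bar wX]-\frac1m\sum_i\bar w(X_i)X_i\big)$. Given the sample, each coordinate of $\sum_i\chi_i\bar w(X_i)X_i$ is subgaussian with parameter $(\sum_i\bar w(X_i)^2)^{1/2}$. Apply (T3), followed by Proposition 1 if $N=N_t$ and by (T2) otherwise. This gives
$$\mathbb EZ\le10(1+\sqrt\ell)\sqrt{\Gamma/m}\le20/\sqrt{C_1}\le1/128$$
for large $C_1$.

To concentrate $Z$ we use Yurinskii's martingale argument [18, Section 6.3]. Replacing $X_i$ by an independent copy $X_i'$ changes $Z$ by at most $(|\bar w(X_i)|+|\bar w(X_i')|)/m$. The Doob martingale differences of $Z$ thus satisfy
$$|D_i|\le\frac{|\bar w(X_i)|+\mathbb E|\bar w|}{m}\le\frac{128\Gamma}m,$$
and their conditional variances sum to at most $4\Gamma/m$. By (T4), $\mathbb P(Z>1/64)\le e^{-cm/\Gamma}$. Together with the bias bound, this controls the second inequality in (2).

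The variables $\bar w(X_i)^2$ are at most $4096\Gamma^2$, with mean at most $\Gamma$ and variance at most $4096\Gamma^3$. By (T4), the first inequality in (2) also fails with probability at most $e^{-cm/\Gamma}$. Finally, choose $C_1$ so that $2e^{-cC_1\ell}\le e^{-2\ell}$ for all $\ell\ge1$. ∎

### C.3 Combining the rounds

Let $m_0=\lceil C_1\Gamma\rceil$ and $q=\lfloor n/(5m_0)\rfloor$. For large $C_0$ we have $q\ge2k$ and $n\le10qm_0$. There are $q$ rounds. Round $j<q$ uses the norm $N_{2^j}$ and $\ell_j=\lceil q/4^j\rceil$. Round $q$ uses $\|\cdot\|_\infty$ and $\ell_q=q$. These choices satisfy the hypotheses of Lemma 2.

**Construction.** By (1) and Lemma 1, we can write $u_S=\mathbb E[w_0X]+b_0$. Here $\mathbb Ew_0^2\le\Gamma$, and $b_0$ is supported on $S^c$ with $\|b_0\|_\infty\le1/3$.

Round $j$ starts from a function $w_{j-1}$ with $\mathbb Ew_{j-1}^2\le\Gamma a^2$, where $a=32^{1-j}$. Take successive unused batches of size $m_0\ell_j$ from the infinite sequence $X_1,X_2,\dots$ until one satisfies (2) for $w_{j-1}$. Let $z_j$ be the truncated sample mean on that batch, and set $u_j=\mathbb E[w_{j-1}X]-z_j$.

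If $j<q$, then $N_{2^j}(u_j)\le32^{-j}$, and Lemma 1 gives
$$u_j=\mathbb E[w_jX]+b_j,\qquad\mathbb Ew_j^2\le\Gamma\,32^{-2j},\qquad(b_j)_S=0,\qquad\|b_j\|_\infty\le16^{-j}.$$
In the last round, $\|u_q\|_\infty\le32^{-q}\le1/(100s)$ because $q\ge2\log2d$. Telescoping yields
$$u_S=\sum_{j=1}^qz_j+\sum_{j=0}^{q-1}b_j+u_q. \tag{3}$$

**Number of samples.** Let $f_j$ be the number of discarded batches in round $j$. Given the earlier rounds, $\mathbb P(f_j\ge f)\le e^{-2\ell_jf}$. The conditional mean of $e^{\ell_jf_j}$ is thus at most $\sum_{f\ge0}e^{-f}<2$. By Markov's inequality,
$$\mathbb P\Big(\sum_j\ell_jf_j>2q\Big)\le2^qe^{-2q}\le e^{-q}.$$
Also $\sum_j\ell_j\le3q$. So with probability at least $1-e^{-q}$, the construction uses only the first $5qm_0\le n$ samples.

**The resulting inequality.** On this event, Cauchy–Schwarz and (2) give
$$|\langle z_j,h\rangle|\le2\sqrt\Gamma\,32^{1-j}\sqrt{\frac n{m_0\ell_j}}\,\|h\|_n\le4\sqrt{10}\cdot16^{1-j}\sqrt\Gamma\|h\|_n .$$
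Since $\frac13+\sum_{j\ge1}16^{-j}=\frac25$, equation (3) implies, for all $h$,
$$|\langle u_S,h\rangle|\le14\sqrt\Gamma\|h\|_n+\tfrac25\|h_{S^c}\|_1+\frac{\|h\|_1}{100s}. \tag{4}$$

**Removing the last term.** Inequality (4) holds simultaneously for $u$ and for all $e_j$, $j\in S$, except with probability
$$(s+1)e^{-q}\le e^{-q/2}\le e^{-n/(C_0\Gamma)}.$$
Summing (4) over these $e_j$ and adding $\|h_{S^c}\|_1$ gives
$$0.99\|h\|_1\le14s\sqrt\Gamma\|h\|_n+\tfrac75s\|h_{S^c}\|_1 .$$
The last term of (4) is therefore at most $\frac1{50}(14\sqrt\Gamma\|h\|_n+\|h_{S^c}\|_1)$, so $u$ is certified. ∎

## Appendix D Proof of Theorem 2

Certification always refers to $X_1,\dots,X_n$. Every certified $x\in[-1,1]^d$ satisfies
$$|\langle x,h\rangle|\le15\|h\|_\circ\quad\text{for all }h. \tag{5}$$
The set $\mathcal K$ is compact and convex, and $\Psi$ is strictly convex, so the iterates are well defined. Define $\theta^{n+1}$ by the same rule as the other iterates. Write
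$$h^t=\theta^t-\theta^*,\qquad\Delta_t=\langle X_{n+t},h^t\rangle,\qquad M=120000B,\qquad Z_t=\min(\Delta_t^2,M^2).$$
Let $\mathbb E_t$ denote expectation given the first $n+t-1$ samples.

### D.1 The good event

We work on the event $\sum_{i\le2n}\zeta(X_i)^2\le n\gamma^2$, intersected with the following eight events. Each of the eight fails with probability at most $\delta$.

**Certification.** For large $C$, the condition $n\ge C\Gamma L$ gives $n\ge4\Gamma$ and
$$ne^{-n/(C_0\Gamma)}\le2C_0\Gamma e^{-n/(2C_0\Gamma)}\le\delta .$$
Theorem 1 then supplies four events:

- **(E1)** $\operatorname{sign}(\theta^*)$ is certified.
- **(E2)** $u^*=(\psi'(\theta_j^*)/\log2d)_j$ is certified. This vector is deterministic and lies in $[-1,1]^d$.
- **(E3)** $X_{n+1},\dots,X_{2n}$ are all certified. This uses independence and a union bound.
- **(E4)** For an independent copy $X$, the probability $p=\mathbb P(X\text{ is not certified}\mid X_1,\dots,X_n)$ is at most $1/(4\Gamma)$. This uses Fubini's theorem and Markov's inequality.

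**Noise in the first half.**

- **(E5)** For all $h$, $\ \frac1n\sum_{i\le n}\xi_i\langle X_i,h\rangle\le\sqrt2\,\varepsilon\|h\|_n+\sqrt{2/\Gamma}\,\varepsilon\|h_{S^c}\|_1$.

To prove this we use the projection argument of [8]. Let $A$ have rows $X_1,\dots,X_n$ and columns $A_j$. Let $\Pi$ project onto the span of $\{A_j:j\in S\}$. Consider an orthonormal basis of that span, together with the vectors $(I-\Pi)A_j/\sqrt n$ for $j\notin S$. These are at most $d$ vectors of norm at most one.

Given $A$, all their inner products with $\xi=(\xi_1,\dots,\xi_n)$ have absolute value at most $\sigma\sqrt{2L}$, except with probability $2de^{-L}\le\delta$. In that case
$$\frac{\langle\xi,Ah\rangle}n=\frac{\langle\Pi\xi,Ah\rangle}n+\frac{\langle\xi,(I-\Pi)Ah_{S^c}\rangle}n\le\sigma\sqrt{\frac{2sL}n}\|h\|_n+\sigma\sqrt{\frac{2L}n}\|h_{S^c}\|_1 .$$
This implies (E5), since $s\le\Gamma$ and $\sigma^2\Gamma L/n\le\varepsilon^2$.

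**Concentration in the second half.** All sums run over $t\le n$.

- **(E6)** $\sum_t\xi_{n+t}\Delta_t\le\frac14\sum_t\Delta_t^2+2\sigma^2L$.
- **(E7)** $\sum_t\xi_{n+t}^2\le6n\sigma^2$.
- **(E8)** $\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2M^2L$.

Events (E6) and (E7) are trivial if $\sigma=0$. Otherwise, (E6) is Markov's inequality for the supermartingale $\exp\sum_t\big(\xi_{n+t}\Delta_t/(2\sigma^2)-\Delta_t^2/(8\sigma^2)\big)$, and (E7) follows from (T2) and $L\le n$. For (E8), note that $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\sum_t(\mathbb E_tZ_t/2-Z_t)/M^2$ is a supermartingale, and Markov's inequality applies again.

### D.2 The confidence set

**Lemma 3.** *On the good event, $\theta^*\in\mathcal K$, and $\|\theta-\theta^*\|_\circ\le8000B$ for every $\theta\in\mathcal K$.*

*Proof.* Let $\theta\in\mathbb R^d$ and $h=\theta-\theta^*$. By (E1),
$$\|\theta\|_1-\|\theta^*\|_1\ge\tfrac12\|h_{S^c}\|_1-15\sqrt\Gamma\|h\|_n .$$
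By Cauchy–Schwarz, $\frac1n\sum_{i\le n}\zeta(X_i)\langle X_i,h\rangle\le\varepsilon\|h\|_n$. Expanding the square in $F$ and using (E5), we obtain
$$F(\theta)-F(\theta^*)\ge\|h\|_n^2-125\varepsilon\|h\|_n+\frac\varepsilon{\sqrt\Gamma}\|h_{S^c}\|_1\ge\frac\varepsilon{\sqrt\Gamma}\|h\|_\circ-4000\varepsilon^2 .$$
The last step uses $x^2-126\varepsilon x\ge-3969\varepsilon^2$.

Taking $\theta$ to minimize $F$ shows that $\theta^*\in\mathcal K$. For any $\theta\in\mathcal K$, the left side is at most $4000\varepsilon^2$, which gives the second claim. ∎

### D.3 The regularizer

**Lemma 4.** *On the good event:*

*(i) $\Psi$ is $\alpha$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|_\circ$, for an absolute constant $\alpha>0$;*

*(ii) $\Psi(\theta^*)-\Psi(\theta)\lesssim B^2L$ for all $\theta\in\mathcal K$.*

*Proof.* (i) The function $\psi$ is twice continuously differentiable, with
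$$\psi''(x)=\frac{(2d-1)B}{(B+2d|x|)(B+|x|)}\ge\frac B{(B/d+2|x|)(B+|x|)} .$$
For $\theta\in\mathcal K$, Lemma 3 gives $\|\theta_{S^c}\|_1\le8000B$. By Cauchy–Schwarz, for every $v$,
$$B\sum_j\psi''(\theta_j)v_j^2\ge\frac B{8001}\sum_{j\notin S}\frac{v_j^2}{B/d+2|\theta_j|}\ge\frac{\|v_{S^c}\|_1^2}{8001\cdot16001}.$$
The quadratic part of $\Gamma F$ has second derivative $2\Gamma\|v\|_n^2$ in direction $v$, and its $\ell_1$ part is convex. Adding these contributions proves (i).

(ii) By the convexity of $\psi$, (E2), (5) and Lemma 3,
$$\sum_j\big(\psi(\theta_j^*)-\psi(\theta_j)\big)\le\log(2d)\,\langle u^*,\theta^*-\theta\rangle\lesssim BL .$$
Also $\Gamma(F(\theta^*)-F(\theta))\le4000B^2$, because $\theta^*\in\mathcal K$. ∎

### D.4 The online stage

Let $\Phi_t$ be the objective minimized by $\theta^t$. Add the strong convexity inequalities for $\Phi_t$ and $\Phi_{t+1}$ at their minimizers, and then use (E3) and (5):
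$$\alpha\|\theta^t-\theta^{t+1}\|_\circ^2\le\eta r_t\langle X_{n+t},\theta^t-\theta^{t+1}\rangle\le15\eta|r_t|\,\|\theta^t-\theta^{t+1}\|_\circ .$$
It follows that $r_t\langle X_{n+t},\theta^t-\theta^{t+1}\rangle\le225\eta r_t^2/\alpha$.

Next, we have $\Phi_{t+1}(\theta^{t+1})\ge\Phi_t(\theta^t)+\eta r_t\langle X_{n+t},\theta^{t+1}\rangle$ and $\Phi_{n+1}(\theta^{n+1})\le\Phi_{n+1}(\theta^*)$. Telescoping gives
$$\eta\sum_tr_t\langle X_{n+t},\theta^{t+1}-\theta^*\rangle\le\Psi(\theta^*)-\Psi(\theta^1).$$
Combining these two bounds with Lemma 4(ii) and $B^2L/\eta=n\varepsilon^2$, we get
$$\sum_tr_t\Delta_t\lesssim n\varepsilon^2+\eta\sum_tr_t^2. \tag{6}$$

Put $Q=\sum_t\Delta_t^2$, and recall that $r_t=\Delta_t-\xi_{n+t}-\zeta(X_{n+t})$. By (E6) and the inequality $\zeta\Delta\le\zeta^2+\Delta^2/4$, the left side of (6) is at least $Q/2-2\sigma^2L-n\gamma^2$. By (E7),
$$\sum_tr_t^2\le3Q+18n\sigma^2+3n\gamma^2 .$$
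We have $\eta n\sigma^2=\sigma^2\Gamma L\le n\varepsilon^2$. Moreover $\eta\le1/C$, so for large $C$ the multiple of $Q$ on the right of (6) is at most $Q/4$. Hence $Q\lesssim n\varepsilon^2$.

### D.5 From online loss to population error

Since $Z_t\le\Delta_t^2$ and $M^2L\lesssim\varepsilon^2\Gamma L\le n\varepsilon^2$, event (E8) gives $\sum_t\mathbb E_tZ_t\lesssim n\varepsilon^2$.

For certified $x$, (5) and Lemma 3 give $|\langle x,h^t\rangle|\le M$. For any other $x\in[-1,1]^d$ we use $|\langle x,h^t\rangle|\le\|h^t\|_1$. By (E4), (1) and Lemma 3,
$$\|h^t\|_\Sigma^2\le\mathbb E_tZ_t+p\|h^t\|_1^2\le\mathbb E_tZ_t+\tfrac12\|h^t\|_\Sigma^2+O(\varepsilon^2).$$
Thus $\sum_t\|h^t\|_\Sigma^2\lesssim n\varepsilon^2$, and Jensen's inequality gives $\|\hat\theta-\theta^*\|_\Sigma\lesssim\varepsilon$.

Finally, $\hat\theta\in\mathcal K$, so (1) and Lemma 3 give $\|\hat\theta-\theta^*\|_1\lesssim\sqrt\Gamma\,\varepsilon$. ∎

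## Appendix E Proofs of the Lower Bounds

Let $H\in\{\pm1\}^{s\times s}$ be the Walsh–Hadamard matrix, with rows $H_1,\dots,H_s$ viewed as vectors. Let $I$ be uniform on $[s]$.

### E.1 Proof of Theorem 3

**Construction.** Put $D=d/s$ and $\Gamma=s/\phi^2\ge2$. Let $X=T\,(H_I\otimes W)$, where $T\sim\mathrm{Bernoulli}(\phi^2)$, $W$ is uniform on $\{\pm1\}^D$, and $T,I,W$ are independent. Then $\Sigma$ is $\phi^2$ times the identity. We test the decoder on two priors over $s$-sparse vectors.

**Unknown values.** Let $\theta^*=(H^\top y/s)\otimes e_1$, with $y$ uniform on $\{\pm1\}^s$. The response is $Ty_IW_1$. Say that $i\in[s]$ is *seen* if some sample has $T=1$ and $I=i$. If some index is unseen, the decoder errs with conditional probability at least $1/2$.

Each index is unseen with probability $\rho=(1-1/\Gamma)^n\ge e^{-2n/\Gamma}$. Occupancy counts are negatively associated [9], so all indices are seen with probability at most $(1-\rho)^s\le e^{-s\rho}$. Hence $1-e^{-s\rho}\le2\delta\le1/4$, which forces $s\rho\le3\delta$. Therefore
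$$\frac n\Gamma\ge\frac12\log\frac s{3\delta}\ge\frac12\log\frac{16}3 . \tag{7}$$

**Unknown support.** Let $\theta^*=(H_1/s)\otimes e_J$, with $J$ uniform on $[D]$. The response is $T\,\mathbf 1\{I=1\}W_J$. Given the covariates, it carries at most one bit when $T=1$ and $I=1$, and no information otherwise. Fano's inequality gives
$$(1-\delta)\log D\le(1+n/\Gamma)\log2 . \tag{8}$$
Since $\log(d/\delta)=\log D+\log(s/(3\delta))+\log3$, inequalities (7) and (8) imply $\log(d/\delta)\lesssim n/\Gamma$. ∎

### E.2 Proof of Theorem 4

We use the following special case of the main theorem of [3].

> *There is $c_1>0$ such that, if each row of $H$ is kept independently with probability $c_1s^{-1/2}\log^2s$, then with probability $1-o(1)$ some nonzero $\sqrt s$-sparse vector is orthogonal to all kept rows.*

Deleting rows preserves this property, and the distinct rows in an i.i.d. sample form a uniformly random set given their number. So the conclusion also holds for at most $(c_1/2)\sqrt s\log^2s$ i.i.d. rows.

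**Construction.** Let $\beta=3s^{-1/4}$, and let $R$ be an $s\times s$ matrix of independent signs. Given $R$, define
$$X=\begin{cases}\big(H_I,\ \beta R^\top H_I/\sqrt s\big)&\text{with probability }1-\beta^2\quad\text{(type one)},\\ (0,\ H_I)&\text{with probability }\beta^2\quad\text{(type two)}.\end{cases}$$
With probability $1-o(1)$ we have $\|R\|_{\rm op}\le3\sqrt s$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we also have $\|R^\top H_i\|_\infty\le s^{3/4}/3$ for all $i$. Call $R$ *admissible* if both bounds hold. In that case $X\in[-1,1]^d$.

**Population compatibility.** For $h=(a,b)\in\mathbb R^s\times\mathbb R^s$,
$$\|h\|_\Sigma^2=(1-\beta^2)\big\|a+\beta Rb/\sqrt s\big\|_2^2+\beta^2\|b\|_2^2 .$$
If $R$ is admissible and $\beta^2\le1/2$, Cauchy–Schwarz gives
$$\|a\|_2\le\big\|a+\beta Rb/\sqrt s\big\|_2+3\beta\|b\|_2\le\sqrt{11}\,\|h\|_\Sigma .$$
Hence $\phi^2(\Sigma,S)\ge1/11$.

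**A kernel vector in the cone.** It suffices to treat $n=\lfloor cs\log^2d\rfloor$. Draw the types and row indices of the samples independently of $R$. The number of type-two samples is binomial with mean $9n/\sqrt s$. For small $c$, it is at most $(c_1/2)\sqrt s\log^2s$ with probability $1-o(1)$.

So with probability $1-o(1)$ there is a nonzero $\sqrt s$-sparse vector $b$ orthogonal to every row used by a type-two sample. We can choose $b$ independently of $R$. Set $a=-\beta Rb/\sqrt s$. Then $h=(a,b)$ is orthogonal to all $n$ samples.

Given $b$, the quantity $\|Rb\|_1$ is a sum of $s$ independent terms. Each has variance at most $\|b\|_2^2$ and, by (T1), mean at least $\|b\|_2/\sqrt2$. By Chebyshev's inequality, $\|Rb\|_1\ge s\|b\|_2/2$ with probability $1-o(1)$. Since $\|b\|_2\ge s^{-1/4}\|b\|_1$, this gives
$$\|a\|_1\ge\tfrac12\beta\sqrt s\,\|b\|_2\ge\tfrac32\|b\|_1>0 .$$

By Fubini's theorem, we can fix an admissible $R$ for which such a vector $h$ exists with probability $1-o(1)$ over the sample. This $h$ lies in the compatibility cone and has $\|h\|_n=0$, which proves (i). The vectors $(a,0)$ and $(0,-b)$ give the same measurements, and the second has smaller $\ell_1$ norm, which proves (ii). ∎
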